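# Out-of-distribution Generalization with Black-box Causal Invariant Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yi, Chen and Zhu showed that a causal essential set of transformations, together with one source distribution, determines a minimax optimal predictor. Their purpose was to replace knowledge of the causal feature by knowledge of transformations. We ask whether this replacement survives when the learner has a finite sample and can only evaluate the transformations at finitely many inputs.

We show that it does. One learning rule is consistent, on the source and on unseen domains, for every finite continuous essential set and every Lipschitz parametric one. The causal feature may be any Borel map, and the transformations need not be invertible or preserve any distribution. Under smoothness conditions, a variant attains the minimax rate of a learner that knows the causal feature. We also show that no rule is consistent if we drop continuity, regularity in the parameter, or the requirement that inputs be connected by forward compositions. None of these three conditions is needed for identification in the population.

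## 1. Introduction

A causal invariant transformation (CIT) changes an input $x$ while preserving its causal feature $g(x)$. Wang et al. [1] call a set of CITs *causal essential* if its compositions carry each input to every other input with the same feature. They prove that minimizing the source risk over all models invariant under such a set gives the causal predictor. This is attractive for out-of-distribution (OOD) generalization because one can often run a transformation, such as a learned image translator, without being able to write down $g$.

Their constraint, however, involves every input. A learner who knows all the values of the transformations already knows the level sets of $g$. A learner who can only run the transformations sees finitely many values. This leads to the following question: *can the ability to run an essential set replace knowledge of the causal feature?*

The obvious approach is to explore the level set of each input by composing transformations. But a partly explored level set retains information about its starting point, and that information may be spuriously correlated with the label. In general the learner cannot tell how much remains unexplored. Moreover, if $g(X)$ has no atoms, no two training inputs share a level set, so exploration never joins them exactly.

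We resolve this by stopping the exploration at a random depth and recording which of some reference balls it has visited. The record may be far from its limit, but two inputs with the same causal feature are likely to produce the same record. In the limit, the record reveals only the closure of a level set. We prove that this loses nothing for continuous essential sets, even noninvertible ones.

These two facts give universal OOD consistency (Theorem 1). A coarser record gives the optimal nonparametric rate in the dimension of the causal feature (Theorem 2). Three impossibility results (Theorem 3) show that the answer depends on properties of the essential set that play no role in the population theory.

## 2. Related Work

**Identification from Transformations.** Besides [1], von Kügelgen et al. [2] and Wang and Veitch [3] give conditions under which augmentation identifies invariant content. These are population results. Theorem 3 shows that identification by an essential set need not imply learnability from evaluations.

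**Learning under Transformations.** Shao, Montasser and Blum [4] characterize PAC learning under a given group when labels are invariant. Montasser, Shao and Abbe [5] give OOD guarantees for the worst-case risk over a given collection of transformations. Their bounds use the VC dimension of the class of predictors composed with transformations. We impose no hypothesis class and have access only to generators. Section 3.1 also shows that the worst-case risk over compositions can favor a spurious predictor.

**Invariant Regression.** Rates governed by the dimension of a quotient space are known for group actions [6, 7]. Soleymani et al. [8, 9] obtain efficient algorithms for exact group invariance. In the regression models of [6–8], $E[Y\mid X]$ is itself invariant, which excludes the spurious dependence studied here. Theorem 2 allows this dependence and requires no group. It does not cover their higher orders of smoothness, and it makes no claim of computational efficiency.

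**Sources of the Methods.** Choosing a random radius and then the first center in a random order is the partition method of Calinescu, Karloff and Rabani [10]; see also min-wise hashing [11]. We apply it to composition length. Sample points serve as prototypes in the rule of Györfi and Weiss [12]. For continuous group actions, the link between measurable classification and locally closed orbits is due to Glimm [13] and Effros [14]. Lemma 1 adapts their Cantor set argument to noninvertible maps. Our lower bounds use the Baire category approach to testing, as in Dembo and Peres [15].

## 3. OOD Generalization via Evaluations

### 3.1 Causal Mechanism and Black-box Access

Let $(\mathcal X,\rho)$ be a metric space with Polish topology, and let $g$ be a Borel map from $\mathcal X$ to a standard Borel space. As in [1], consider the class $\mathcal P$ of distributions satisfying
$$Y=m(g(X),\eta),\qquad \eta\perp g(X),\qquad \eta\sim F,$$
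with $g,m,F$ fixed. The noise may depend on the rest of $X$. The model places no restriction on the source distribution $P_s$, since any joint law has this form for suitable $m$ and uniform $\eta$.

We take $Y\in[0,1]$. The causal predictor for squared loss is
$$h^*(x)=E_{P_s}[Y\mid g(X)=g(x)].$$
Write $Q_g$ and $P_g$ for the laws of $g(X)$ under $Q$ and $P_s$. The source determines $h^*$ only $P_g$-almost everywhere, so we consider targets with $Q_g\ll P_g$. The input distributions of source and target may be mutually singular.

Let $\mathcal I=\{T_\theta:\theta\in\Theta\}$ be a set of transformations. Let $B_r(x)$ be the set of images of $x$ under compositions of at most $r$ of them, including the empty composition. Call $O(x)=g^{-1}(g(x))$ the *fiber* of $x$. The set $\mathcal I$ is causal essential [1, Definition 2] when
$$\bigcup_{r\ge0}B_r(x)=O(x)\qquad\text{for every }x.$$

**Definition 1 (Black-box Learner).** A black-box learner knows $\mathcal X$ and $\Theta$. It receives $n$ independent source observations and a test input. It adaptively queries values $T_\theta(x)$ at pairs $(\theta,x)$ of its choice, stops almost surely, and outputs a prediction $\hat h_n\in[0,1]$. Its decisions are Borel and may use independent randomness.

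We measure its error by
$$\operatorname{err}_Q(\hat h_n)=E\,|\hat h_n(X)-h^*(X)|,$$
averaging over the training sample, the internal randomness, and an independent $X\sim Q$. Its expected squared risk on $Q$ exceeds that of $h^*$ by at most $2\operatorname{err}_Q(\hat h_n)$.

Two natural approaches fail. The first is the RICE penalty of [1], which compares source inputs with their one-step images. On $\mathbb Z$, the shifts $x\mapsto x\pm1$ are essential for a constant feature. Yet if $Y$ is a fair bit and $X=3Y$, a model can fit $Y$ perfectly with zero penalty.

The second is to train against all compositions. The following is a version of Stein's classical example for the general linear group; see [16]. Take $g(X)=|\det X|$ on invertible $2\times2$ matrices, with CITs acting by left multiplication. Let $Y$ be a fair bit, let $V$ be an independent uniform rotation, and set
$$X=V\operatorname{diag}(a^{2Y-1},a^{1-2Y}).$$
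The feature is constant on this source. For every fixed invertible $A$, the first row of $AV$ has a uniform direction. Hence comparing the absolute values of the two entries in the first row of $AX$ predicts $Y$ with error $(2/\pi)\arctan(a^{-2})$. For large $a$, this spurious classifier is almost perfect on every augmented domain.

### 3.2 Learning via Causal Essential Sets

We consider two kinds of essential set.

* **(F)** The set $\Theta$ is finite and each $T_\theta$ is Borel.
* **(L)** The set $\Theta$ is a compact metric space, with distance written $|\theta-\theta'|$, and for some $L$ and a fixed $x_*\in\mathcal X$,
$$\rho(T_\theta x,T_{\theta'}x')\le L\rho(x,x')+L\bigl(1+\rho(x,x_*)\bigr)|\theta-\theta'|.$$

The learner does not know $L$. Condition (L) covers the rotations, scalings, reflections and shear in Example 1 of [1].

**Theorem 1.** *There is a single black-box learner with the following property. Suppose that $\mathcal I$ is causal essential for a Borel feature $g$, and that one of these conditions holds:*

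1. *$\mathcal I$ satisfies (L);*
2. *$\mathcal I$ satisfies (F) and its members are continuous;*
3. *$\mathcal I$ satisfies (F) and $g$ is a continuous map into a Polish space.*

*Then $\operatorname{err}_Q(\hat h_n)\to0$ for every source $P_s$ and every $Q\in\mathcal P$ with $Q_g\ll P_g$. The number of evaluations per input may tend to infinity arbitrarily slowly.*

All proofs are in Appendix A. The theorem applies, in particular, to both examples in Section 3.1.

### 3.3 Learning at the Oracle Rate

A quantitative guarantee involves the lengths of the compositions that connect inputs. Define
$$\ell(x,x')=\min\{r:x'\in B_r(x)\text{ and }x\in B_r(x')\}.$$
This is finite exactly when $g(x)=g(x')$.

Given $(X,Y)\sim Q$, draw a *companion* $\tilde X$ from the source conditional law of the input at the feature value $g(X)$. The draw is conditionally independent of $(X,Y)$ given $g(X)$. Companions appear only in the assumptions and the analysis.

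For $K\ge1$, let $\mathcal P_K$ consist of those $Q\in\mathcal P$ for which
$$Q_g\le KP_g,\qquad E_Q\,\ell(X,\tilde X)\le K,\qquad E_Q\,\rho(X,x_*)\le K.$$

**Theorem 2.** *Let $\mathcal I$ be causal essential and satisfy (F) or (L). Suppose that $P_s\in\mathcal P_K$ and that $h^*$ is $\beta$-Hölder on $\mathcal X$, with $0<\beta\le1$. Suppose also that under $P_s$ we have $X=f(W,S)$ for a Borel map $f$, where*

* *$W=g(X)$ takes values in $[0,1]^d$ and has a density bounded away from zero;*
* *$S$ is independent of $W$, and $f$ is Lipschitz in $W$ uniformly in $S$.*

*A black-box learner tuned only by $\beta$ and $d$ then achieves, from $2n$ observations,*
$$\sup_{Q\in\mathcal P_K}\operatorname{err}_Q(\hat h)=O\bigl(n^{-\beta/(2\beta+d)}\bigr).$$

The variable $S$ may have any dimension and may determine $Y$. The setting includes ordinary regression with $X=W$, where this rate is minimax optimal [17]. Thus giving the learner $g$ would not improve the worst-case exponent.

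### 3.4 Necessity of the Assumptions

Call a set of CITs *weakly essential* if any two points of a fiber are joined by a finite chain of steps between $x$ and $T_\theta x$, taken in either direction. A model invariant under such a set is still constant on fibers. The identification theorem [1, Theorem 3] therefore holds for weakly essential sets, with no regularity assumptions. Learning requires more.

**Theorem 3.** *In each class below, every black-box learner has an instance on which*
$$\limsup_{n\to\infty}\operatorname{err}_{P_s}(\hat h_n)\ge\tfrac14.$$

* *(a) Weakly essential sets of two Lipschitz maps of $[0,1]$, with $g$ taking at most two values.*
* *(b) Causal essential sets of rotations of the circle, continuously parametrized by a fixed compact space, with $g$ continuous.*
* *(c) Causal essential sets $\{T,T^{-1}\}$ on the Cantor space, with $T$ and $g$ Borel.*

*In (a) and (b), the source is a fixed two-point distribution and may be known to the learner.*

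Part (a) shows that the forward compositions in the definition of [1] matter. Part (b) shows that (L) cannot be replaced by joint continuity. Part (c) shows that (F) alone is insufficient. In every one of these instances, a learner given $g$ could use an ordinary consistent regression method.

## 4. Algorithm

Given an integer budget $M$, choose a finite $2^{-M^2}$-net of $\Theta$, or all of $\Theta$ if it is finite. Let $\hat B_r(x)\subseteq B_r(x)$ be the finite set obtained using only parameters in this net.

**Algorithm 1 (Regression after Exploration to a Random Depth).**

**Input:** a labeled sample of size $n$, budget $M$, centers $q_1,\dots,q_k$, and radii $\varepsilon_1,\dots,\varepsilon_k$.

1. Draw independently $R$ uniform on $\{M+1,\dots,2M\}$ and $U$ uniform on $[1,2]$. Use the same draws for all inputs.
2. For each training or test input $x$, compute
$$b_i(x)=\mathbf 1\{\rho(q_i,\hat B_R(x))<U\varepsilon_i\},\qquad i\le k.$$
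3. Assign $x$ a cell $c(x)$ by one of two rules.
   * **Full record:** $c(x)=(b_1(x),\dots,b_k(x))$.
   * **First center:** $c(x)$ is the least $i$ with $b_i(x)=1$, or $k+1$ if there is none.
4. Predict the mean training label in the cell of the test input, or $0$ if the cell is empty.

For Theorem 1 we use the full record. Enumerate all pairs $(q,1/j)$, with $q$ in a countable dense set and $j\ge1$, as $(q_i,\varepsilon_i)$ with $\varepsilon_i\ge1/i$. Take any $M=M_n\to\infty$ and $k=\lceil\frac12\log_2\min(M,n)\rceil$.

For Theorem 2 we use the first center, with $M=k=n$. The centers are $n$ further source inputs, and all radii equal $\varepsilon=n^{-1/(2\beta+d)}$.

## 5. Concluding Remarks

Evaluations of a regular causal essential set can replace the causal feature, both for consistency and for the optimal rate in Theorem 2. The guarantees concern information, not running time. Algorithm 1 enumerates compositions, and the tuning in Theorem 2 uses at least exponentially many evaluations when there are two or more transformations. We do not know the least number of evaluations needed to attain that rate.

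## References

[1] R. Wang, M. Yi, Z. Chen, S. Zhu. Out-of-distribution generalization with causal invariant transformations. *CVPR*, 2022.

[2] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

[3] Z. Wang, V. Veitch. The causal structure of domain invariant supervised representation learning. arXiv:2208.06987.

[4] H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.

[5] O. Montasser, H. Shao, E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461.

[6] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

[7] L. G. Christie, J. A. D. Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943.

[8] A. Soleymani, B. Tahmasebi, S. Jegelka, P. Jaillet. Learning with exact invariances in polynomial time. arXiv:2502.19758.

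[9] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

[10] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[11] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[12] L. Györfi, R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR* 22, 2021.

[13] J. Glimm. Locally compact transformation groups. *Trans. Amer. Math. Soc.* 101, 1961.

[14] E. Effros. Transformation groups and C\*-algebras. *Ann. of Math.* 81, 1965.

[15] A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22, 1994.

[16] E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[17] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

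[18] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

## A. Proofs

Write $\mathcal C=\{0,1\}^{\mathbb N}$, and let $a|j$ denote the first $j$ digits of $a\in\mathcal C$. Besides the Baire category theorem, we use two standard facts [18, Sections 8 and 14].

* **Topological zero–one law.** A Borel map from $\mathcal C$ to a standard Borel space that is unchanged by altering finitely many digits is constant on a comeager set.
* **Blackwell's theorem.** If $\Phi$ is a Borel map between standard Borel spaces, every real Borel function constant on the fibers of $\Phi$ is $\sigma(\Phi)$-measurable.

### A.1 Proof of Theorem 1

We first prove three lemmas. They show that closures identify fibers, that the cells are nearly invariant, and that nearly invariant cells suffice for learning.

**Lemma 1.** *Let $\Theta$ be compact and $(\theta,x)\mapsto T_\theta x$ continuous. If $\mathcal I$ is causal essential for a Borel feature, every fiber is open in its closure. In particular, distinct fibers have distinct closures.*

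*Proof.* In this proof, let $\rho$ be a complete compatible metric. Each $B_r(x)$ is compact. Suppose that a point $x$ of a fiber $O$ is not interior to $O$ relative to $\overline O$. Then:

$(*)$ For every composition $u$, open neighborhood $V$ of $x$, and $r\ge0$, some $y\in O\cap V$ has $u(y)\notin B_r(x)$.

Otherwise, continuity would give $u(\overline O\cap V)\subseteq B_r(x)\subseteq O$. Since $g\circ u=g$, this would imply $\overline O\cap V\subseteq O$.

List all pairs of a finite binary string and a nonnegative integer as $(s^{(j)},r_j)$, $j\ge1$, allowing repetitions and with $|s^{(j)}|<j$. We choose compositions $w_1,w_2,\dots$ recursively. For a string $s$ of length $l$, write
$$u_s=w_1^{s_1}\circ\dots\circ w_l^{s_l},$$
where $w^0$ is the identity. Every point of $O$ is the image of $x$ under a composition. By $(*)$ and continuity, we can therefore choose $w_j$ so that
$$\rho(u_s(w_jx),u_s(x))\le2^{-j}\ \text{ for all }|s|<j,\qquad u_{s^{(j)}}(w_jx)\notin B_{r_j}(x).\tag{1}$$

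The limit $\pi(a)=\lim_j u_{a|j}(x)$ is uniform in $a\in\mathcal C$, so $\pi$ is continuous. For $|s|=l$, continuity of $u_s$ gives $\pi(sa)=u_s(\pi(0^la))$. Thus $g\circ\pi$ is unchanged by altering finitely many digits. By the zero–one law, $\pi$ maps a comeager set into one fiber $O(y)$.

The closed sets $\pi^{-1}(B_r(y))$ cover that comeager set. One of them must contain all extensions of some string $s$. Since $\pi(s0^\infty)=u_s(x)\in O$, we have $y\in O$. Hence, for some $r'$, the map $\pi$ sends all extensions of $s$ into $B_{r'}(x)$.

Choose $j$ with $(s^{(j)},r_j)=(s,r')$. Extend $s$ by zeros, except for a one in position $j$. The image of this sequence under $\pi$ is $u_s(w_jx)$, contradicting (1).

Finally, two fibers with the same closure are both dense and open in it, so they intersect and coincide. ∎

We next bound the effect of the parameter net. Under (L), put $v(x)=1+\rho(x,x_*)$ and
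$$A=1+L+\sup_\theta\rho(T_\theta x_*,x_*).$$
Then $v(T_\theta x)\le Av(x)$. Replace each parameter of a composition by a nearest net point. The errors $\Delta_j$ after $j$ steps satisfy
$$\Delta_0=0,\qquad \Delta_{j+1}\le L\Delta_j+LA^jv(x)2^{-M^2},$$
so $\Delta_j\le jA^jv(x)2^{-M^2}$. For $r\le2M$, every point of $B_r(x)$ is therefore within
$$e_M(x):=2M A^{2M}\,2^{-M^2}v(x)\tag{2}$$
of $\hat B_r(x)$. This tends to zero faster than any power of $1/M$. Under (F), set $e_M=0$.

**Lemma 2.** *For fixed $x,x'$ in the same fiber,*
$$\Pr\{c(x)\ne c(x')\}\le\frac{2H\,\ell(x,x')}{M}+\bigl(e_M(x)+e_M(x')\bigr)\sum_{i\le k}\frac1{\varepsilon_i}.$$
*Here $H=k$ for the full record. For the first center, with i.i.d. centers and equal radii, $H=1+\ln k$ and the probability includes the centers.*

*Proof.* Replacing $\hat B_R(x)$ by $B_R(x)$ changes bit $i$ only if $U\varepsilon_i$ lies in an interval of length $e_M(x)$ determined by $R$ and $q_i$. A union bound over the bits of both inputs gives the second term.

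It remains to compare the cells $c_r$ computed from the exact sets $B_r$. Put $l=\ell(x,x')$. We may assume $l\le M$, as otherwise the bound exceeds one. Then
$$B_{R-l}(x)\subseteq B_R(x')\subseteq B_{R+l}(x),$$
and $B_R(x)$ lies between the same two sets. Both cell rules are monotone in the explored set. Therefore $c_{R-l}(x)=c_{R+l}(x)$ implies $c_R(x)=c_R(x')$.

Condition on $U$ and the centers, and let $N$ be the number of changes in $c_0(x),c_1(x),\dots$. Each change affects at most $2l$ values of $R$. The conditional probability of disagreement is thus at most $2lN/M$.

For the full record, each bit changes at most once, so $N\le k$. For the first center, let $t_i\in\{0,1,\dots,\infty\}$ be the first depth at which the exact bit $i$ equals one. Given $U$, these times are i.i.d. The cell can take the value $i\le k$ only if $t_i<t_j$ for all $j<i$, which has probability at most $1/i$. Hence $EN\le1+\ln k$. ∎

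**Lemma 3.** *Fix a Borel map $c$ with finite range, and let $\hat h$ predict cell means from $n$ source observations. Put*
$$p_j=P_s\{c(X)=j\},\qquad \delta_Q={\Pr}_Q\{c(X)\ne c(\tilde X)\},$$
$$\alpha=\inf_\phi E_{P_s}|h^*(X)-\phi(c(X))|.$$
*If $Q_g\ll P_g$, then for every $K\ge1$,*
$$\operatorname{err}_Q(\hat h)\le\delta_Q+Q_g\Big\{\frac{dQ_g}{dP_g}>K\Big\}+2K\Big(\delta_{P_s}+\alpha+\sum_j\sqrt{p_j/n}\Big).$$

*Proof.* First work under $P_s$. For $p_j>0$, let
$$\mu_j=E[Y\mid c(X)=j],\qquad \bar\mu_j=E[h^*(X)\mid c(X)=j].$$
The companion has the law of $X$ and satisfies $E[Y\mid\tilde X]=h^*(\tilde X)$. Consequently,
$$p_j(\mu_j-\bar\mu_j)=E\big[Y\big(\mathbf 1\{c(X)=j\}-\mathbf 1\{c(\tilde X)=j\}\big)\big],$$
and $\sum_jp_j|\mu_j-\bar\mu_j|\le2\delta_{P_s}$. Conditional expectation is an $L^1$ contraction, so $E|h^*(X)-\bar\mu_{c(X)}|\le2\alpha$.

Let $\hat p_j$ and $\hat\mu_j$ be the empirical mass and mean of cell $j$. Then
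$$p_j|\hat\mu_j-\mu_j|\le|\hat p_j-p_j|+|\hat p_j\hat\mu_j-p_j\mu_j|.$$
Each term on the right is the absolute deviation of an empirical mean with variance at most $p_j/n$. Summing the three contributions gives
$$\operatorname{err}_{P_s}(\hat h)\le2\Big(\delta_{P_s}+\alpha+\sum_j\sqrt{p_j/n}\Big).$$

Now let $X\sim Q$. Replacing $X$ by $\tilde X$ leaves $h^*$ unchanged and changes $\hat h$ with probability at most $\delta_Q$. The law of $\tilde X$ has density $(dQ_g/dP_g)\circ g$ with respect to the source input law. Splitting according to whether this density exceeds $K$ proves the claim. ∎

**Restatement of Theorem 1.** *Under any of conditions 1–3, the full-record rule satisfies $\operatorname{err}_Q(\hat h_n)\to0$ whenever $Q_g\ll P_g$.*

*Proof.* Apply Lemma 3 conditionally on $(R,U)$ and average. There are at most $2^k\le2\sqrt n$ cells, so
$$\sum_j\sqrt{p_j/n}\le\sqrt{2^k/n}\to0.$$
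Since $\sum_{i\le k}1/\varepsilon_i\le k^2$ and $k=O(\log M)$, the bound in Lemma 2 tends to zero for every pair in a common fiber. Dominated convergence gives $E\delta_Q\to0$ and $E\delta_{P_s}\to0$.

It remains to show that $E\alpha\to0$. Fix $U$. The open balls $V_i$ with centers $q_i$ and radii $U\varepsilon_i$ form a base. Define
$$\Phi_i(x)=\mathbf 1\{O(x)\cap V_i\ne\varnothing\}.$$
If $\Phi_i(x)=0$, the computed bit is always zero. If $\Phi_i(x)=1$, some $B_r(x)$ meets the open set $V_i$. By (2), the computed bit is then one for all large $M$ and every allowed $R$. Thus $b_i(x)$ eventually equals $\Phi_i(x)$, and $\Phi=(\Phi_i)_{i\ge1}$ is Borel.

The sequence $\Phi(x)$ determines $\overline{O(x)}$. This closure determines $O(x)$, by Lemma 1 under conditions 1 and 2, and because fibers are closed under condition 3. Blackwell's theorem shows that $h^*$ is $\sigma(\Phi)$-measurable.

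Given $\tau>0$, martingale convergence now provides $l$ and a $[0,1]$-valued function $\phi$ with
$$E_{P_s}|h^*-\phi(\Phi_1,\dots,\Phi_l)|<\tau.$$
For large $n$, the function $\phi(b_1,\dots,b_l)$ depends only on the cell, and its arguments converge pointwise to $\Phi_1,\dots,\Phi_l$. Hence $\limsup_n\max_R\alpha\le\tau$. Letting $\tau\to0$ and integrating over $U$ gives $E\alpha\to0$.

Finally, let $K\to\infty$ in Lemma 3. The number of evaluations per input is bounded in terms of $M$ and $\Theta$ alone, and $M_n$ may grow arbitrarily slowly. ∎

### A.2 Proof of Theorem 2

**Restatement of Theorem 2.** *Under its assumptions, the first-center rule with $M=k=n$ and $\varepsilon=n^{-1/(2\beta+d)}$ has error $O(\varepsilon^\beta)$, uniformly over $\mathcal P_K$.*

*Proof.* Apply Lemma 3 conditionally on $R$, $U$ and the centers. For $Q\in\mathcal P_K$ we have $E_Q\rho(\tilde X,x_*)\le K^2$. Lemma 2 and (2) therefore give
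$$E\delta_Q=O(n^{-1}\log n)$$
uniformly over $\mathcal P_K$, which includes $P_s$.

Let $(W',S')$ be an independent copy of $(W,S)$, and let $\Lambda\ge1$ be a Lipschitz constant of $f$ in its first argument. Under $P_s$ we may take $\tilde X=f(W,S')$. Call an input $x$ with $g(x)\in[0,1]^d$ *typical* if
$$\Pr\{f(g(x),S')\in B_n(x)\}\ge\tfrac12\qquad\text{and}\qquad e_n(x)\le\varepsilon/2.$$
By Markov's inequality, the first condition fails with source probability at most $2K/n$. By (2), the second fails with probability $o(1/n)$. Thus atypical inputs have source mass $\zeta=O(1/n)$.

Fix a typical $x$. A center $f(W',S')$ gives $x$ the bit one whenever
$$|W'-g(x)|<\frac{\varepsilon}{2\Lambda}\qquad\text{and}\qquad f(g(x),S')\in B_n(x).$$
These events are independent. Their joint probability is at least $\lambda=c_0\varepsilon^d$, for a constant $c_0>0$. Independence of the centers gives
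$$\Pr\{c(x)>t\}\le e^{-\lambda t}\qquad\text{for every integer }t\ge0.\tag{3}$$

Split each cell mass as $p_j=p_j'+p_j''$, according to typical and atypical inputs. Group the indices into consecutive blocks of length $t_0=\lceil1/\lambda\rceil$. Cauchy–Schwarz, Jensen's inequality and (3) give
$$E\sum_j\sqrt{p_j'}\le\sum_{i\ge0}\sqrt{t_0e^{-i}}=O(\lambda^{-1/2}),$$
while
$$\sum_j\sqrt{p_j''}\le\sqrt{(n+1)\zeta}=O(1).$$
The sampling term in Lemma 3 is therefore $O((n\varepsilon^d)^{-1/2})=O(\varepsilon^\beta)$.

If $c(x)=j\le n$, some point in the fiber of $x$ is within $2\varepsilon$ of $q_j$. Since $h^*$ is constant on fibers, $|h^*(x)-h^*(q_j)|=O(\varepsilon^\beta)$. The remaining cell has expected mass at most $e^{-\lambda n}+\zeta$. As $\lambda n=c_0\varepsilon^{-2\beta}$, we obtain $E\alpha=O(\varepsilon^\beta)$. Substitution into Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 3

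Call $\gamma\in\mathcal C$ *finite* if it has finitely many ones, and *infinite* otherwise. Each construction assigns to $\gamma$ a random instance, using auxiliary randomness $\omega$. The label is a fair bit. Call an instance *linked* if $h^*(X)=1/2$ almost surely under the source, and *separated* if $h^*(X)=Y$ almost surely.

**Lemma 4.** *Suppose that the instance is almost surely linked for finite $\gamma$ and separated for infinite $\gamma$, or vice versa. Suppose also that, for every $n$,*
$$F_n(\gamma)=E\,|\hat h_n(X)-\tfrac12|$$
*is continuous in $\gamma$, where $X$ is a source input and the expectation includes $\omega$. Then some instance has $\limsup_n\operatorname{err}_{P_s}(\hat h_n)\ge1/4$.*

*Proof.* Let $F_\infty(\gamma)$ be $0$ in the linked case and $1/2$ in the separated case. Then
$$|F_n(\gamma)-F_\infty(\gamma)|\le E_\omega\operatorname{err}_{P_s}(\hat h_n).$$
If the conclusion fails, the reverse Fatou lemma gives $\limsup_n|F_n-F_\infty|<1/4$ everywhere. The linked and separated parameter sets are then, respectively,
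$$\bigcup_N\bigcap_{n\ge N}\{F_n\le\tfrac14\}\qquad\text{and}\qquad\bigcup_N\bigcap_{n\ge N}\{F_n\ge\tfrac14\}.$$
Both are countable unions of closed sets. Both have empty interior, since finite and infinite sequences are each dense. Their union is $\mathcal C$, contradicting the Baire category theorem. ∎

**Restatement of Theorem 3.** *In each of classes (a)–(c), every black-box learner has an instance with $\limsup_n\operatorname{err}_{P_s}(\hat h_n)\ge1/4$.*

*Proof of (a).* Let $X=Y\in\{0,1\}$ and $T_1(x)=\min(2x,1)$. For each $i\ge1$, construct nested closed intervals starting from $I_{i,0}=[2^{-i},2^{-i+1}]$. Choose $I_{i,j+1}$ to be the second or third quarter of $I_{i,j}$ by an independent fair coin. Their intersection is a point $s_i$ with an atomless distribution.

Define the trapezoids
$$\psi_{i,j}(x)=\min\{\operatorname{dist}(x,\mathbb R\setminus I_{i,j}),\ |I_{i,j}|/4\}.$$
For fixed $i$, their sloping parts have disjoint interiors, so every subsum is 1-Lipschitz. The full sum has maximum $2^{-i}/3$, attained at $s_i$. Every finite subsum is strictly below this value. Set $T_2(0)=0$ and
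$$T_2(x)=x\Big(1-3\cdot2^i\sum_{j\ge0:\ \gamma_i=\dots=\gamma_{i+j}=0}\psi_{i,j}(x)\Big),\qquad x\in I_{i,0}.$$
This is a 7-Lipschitz map of $[0,1]$ into itself. It has a positive zero exactly when $\gamma$ is finite.

Iterating $T_1$ sends every positive point to $1$. The pair is therefore weakly essential for a constant feature when $\gamma$ is finite, and for $g(x)=\mathbf 1\{x>0\}$ when $\gamma$ is infinite. These instances are linked and separated, respectively.

To prove continuity of $F_n$, call a query *exceptional* if its input is one of the $s_i$. A fixed query has only countably many possible answers when it is not exceptional. Fix the sample, test input and internal randomness, all of which are independent of $\omega$. By induction on the number of queries, all queries up to and including the first exceptional one lie in a countable set independent of $\omega$. Each $s_i$ is atomless, so almost surely no query is exceptional.

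For fixed $\omega$, each nonexceptional answer depends on finitely many digits of $\gamma$. The run stops, so almost surely it is unchanged for all sufficiently nearby $\gamma$. Dominated convergence proves continuity, and Lemma 4 applies. ∎

*Proof of (b).* Let $\mathcal X=\mathbb R/\mathbb Z$, $X=Y/2$, and $\Theta=\mathcal C\times\mathcal C$. Draw $\omega$ uniformly from $\mathcal C$. If $i_1<i_2<\cdots$ are the positions of the ones in $\gamma$, put
$$T_{(a,b)}(x)=x+\sum_j3^{-j}b_j\,\mathbf 1\{a|i_j=\omega|i_j\}.$$
The angle is a uniform limit of continuous functions of $(a,b)$, and so is continuous.

If $\gamma$ has exactly $l$ ones, the rotations generate the cyclic group of order $3^l$. They are essential for $g(x)=3^lx\bmod1$, which separates $0$ from $1/2$.

If $\gamma$ is infinite, taking $a=\omega$ gives every angle with ternary digits in $\{0,1\}$. Every angle is a sum of two such angles. The set is then essential for a constant feature, and the instance is linked.

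Call a query exceptional if $a=\omega$. Any other query returns a rotation by a rational angle that depends on finitely many digits of $\gamma$. The continuity argument in (a) applies, and Lemma 4 finishes the proof. ∎

*Proof of (c).* Let $\mathcal X=\mathcal C\times\mathcal C$, which is homeomorphic to $\mathcal C$. Identify its second factor with the 2-adic integers. Let $\omega$ consist of independent fair bits $\xi_s,\chi_s$, indexed by nonempty finite binary strings. Define continuous maps $z_0,z_1:\mathcal C\to\mathcal C$ by
$$z_y(t)_j=\xi_{t|j}+y\,\gamma_j\chi_{t|j}\pmod2.$$
The source draws $t$ uniformly and $Y$ independently, and sets $X=(t,z_Y(t))$.

Let
$$D=\{(t,z):z-z_0(t)\in\mathbb Z\ \text{ or }\ z-z_1(t)\in\mathbb Z\}.$$
Put $T(t,z)=(t,z+1)$ on $D$, and let $T$ be the identity elsewhere. On $D$, define $g(t,z)=(t,z_y(t))$, using the least $y$ with $z-z_y(t)\in\mathbb Z$. Off $D$, define $g(t,z)=(t,z)$. Then $T$ is a Borel bijection, $g$ is Borel, and $\{T,T^{-1}\}$ is essential for $g$.

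If $\gamma$ is finite, $z_1(t)-z_0(t)$ is an integer, so the instance is linked. If $\gamma$ is infinite, then almost surely $z_0(t)$ is not eventually constant and differs from $z_1(t)$ in infinitely many digits. Adding an integer to a sequence that is not eventually constant changes only finitely many digits. Thus, by Fubini's theorem, the instance is separated for almost every $\omega$.

We claim that queries reveal nothing beyond the observations. Let $(t_i,z_{Y_i}(t_i))$, $i\le n+1$, be the training and test inputs, and put
$$D'=\bigcup_{i\le n+1}\{t_i\}\times\bigl(z_{Y_i}(t_i)+\mathbb Z\bigr).$$
The $t_i$ are almost surely distinct. Condition on these inputs, their labels, and the learner's randomness. Any fixed $(t,z)\notin D'$ has conditional probability zero of lying in $D$, as the following cases show.

* If $t$ differs from every $t_i$, all sufficiently deep bits along $t$ are unobserved. Both $z_0(t)$ and $z_1(t)$ have atomless conditional laws, so they almost surely avoid the countable set $z+\mathbb Z$.
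* If $t=t_i$ and $\gamma$ is finite, $D$ and $D'$ agree over $t$.
* If $t=t_i$ and $\gamma$ is infinite, the sufficiently deep bits $\chi_{t|j}$ remain independent and fair. Indeed, each enters the observations at most once, added to the independent bit $\xi_{t|j}$. Hence $z_{1-Y_i}(t)$ has an atomless conditional law.

Simulate the learner with $D'$ in place of $D$. The simulated queries are determined by the conditioned data, so almost surely every simulated answer is correct. The prediction therefore equals, almost surely, one fixed Borel function of the observations and internal randomness. This function does not depend on $\gamma$.

Finally, suppose that $\gamma$ and $\gamma'$ agree in their first $j$ digits. When the prefixes $t_i|j$ are distinct, all observed second-coordinate digits after position $j$ are independent fair bits, independent of the earlier digits. The two laws of the $n+1$ observations, averaged over $\omega$, thus differ in total variation by at most $\binom{n+1}{2}2^{-j}$. Hence $F_n$ is continuous, and Lemma 4 applies. ∎
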